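\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{dfn}[thm]{Definition}
\newcommand\esp{\textsf{\upshape ESP}}
\newcommand\cS{\mathcal S}

\begin{document}

\title{\Large\sffamily\bfseries On the Redundancy of Exponential Smoothing:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
Exponential smoothing is a standard way to estimate bit probabilities in data compression.
Mattern (2015) stated that three choices of smoothing rates achieve redundancy $O(s\sqrt n)$ on every sequence of $n$ bits, relative to any piecewise stationary model with $s$ segments.
We give a short proof of all three bounds, with the same constants.
It consists of one factorization and one elementary inequality for products.
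The two general theorems from which the bounds were originally derived are false as printed, and we give counterexamples.
We prove the second theorem with its bound unchanged, assuming that a newer bit never weighs less than an older one.
Under the same assumption the first holds up to an additive $\frac12\log n$, and the coefficient $\frac12$ is optimal.

\section{Introduction}

\paragraph{Background.}
A statistical compressor predicts each letter of its input and spends about $-\log q$ bits on a letter that was given probability $q$.
If the statistics of the input drift, the predictor has to forget.
Exponential smoothing does so by scaling the current distribution with a rate $\alpha_k<1$ and handing the freed mass to the letter just seen.
A natural benchmark is a piecewise stationary model (PWS), which cuts the input into $s$ segments and uses the best fixed distribution on each.
The number of bits spent in excess of this benchmark is the redundancy.

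\paragraph{Previous Work.}
Smoothing of probabilities appears in \cite{hv91}, and the related discounting of counts was studied in \cite{actw}.
The work closest to ours is Mattern's \cite{m15}, which treats both as one model.
Its first theorem claims that a worst input for $s=1$ is $00\dots0$ or $00\dots01$ (up to exchanging the bits), provided all rates exceed $\frac12$.
The argument is an induction that removes the first bit, changes the model, estimates the change in empirical entropy and distinguishes several cases.
A second theorem for arbitrary $s$ is deduced from the first, and it yields redundancy $O(s\sqrt n)$ for three rate sequences.
(Our comments concern the arXiv text of \cite{m15}. We have not examined the treatment in the dissertation \cite{m16}.)

Later analyses use relative entropy as a potential.
The bound for Soft-Bayes \cite{softbayes}, specialized to point-mass experts, gives $O(\sqrt n)$ for a fixed rate and $s=1$.
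For a variant that keeps all probabilities away from zero, Mattern \cite{m17} obtains $O(s\sqrt{n\log n})$ over any fixed alphabet.
Neither gives the PWS bounds of \cite{m15}.
The obstacle is that a segment may begin with a tiny probability, and the potential charges the logarithm of its reciprocal divided by $1-\alpha$.

\paragraph{Our Contribution.}
We compare an arbitrary input with $00\dots01$ directly (Section~\ref{sec:red}).
Once the predictions are grouped by letter, the probability of the input is a product of partial sums of weights, and a pigeonhole argument bounds this product.
We need no entropy differences, no potential function and no induction over models.
Section~\ref{sec:rates} then gives the three $O(s\sqrt n)$ bounds of \cite{m15} at full strength, and without the restriction $\alpha_k>\frac12$.

The two general theorems of \cite{m15} cannot be proved verbatim, because both are false (Section~\ref{sec:ex}).
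We replace the hypothesis $\alpha_k>\frac12$ by monotonicity of the weights.
This condition holds for all three rate sequences, and also for every model for which the first theorem of \cite{m15} is correct at all lengths.
Under it we prove the inequality of the second theorem exactly, and a corrected form of the first.

\section{Preliminaries}

\paragraph{Sequences and Entropy.}
We write $x_{a:b}$ for the bits $x_a\dots x_b$ and call a sequence \emph{deterministic} if all its bits agree.
We let $\log=\log_2$, and $H$ is the binary entropy function.
If $x_{1:n}$ has $n_0$ zeros and $n_1$ ones, its empirical entropy is $h(x_{1:n})=nH(n_1/n)$.
Throughout, $\cS$ is an arbitrary partition of $\{1,\dots,n\}$ into $s$ non-empty intervals $(a,b]$.

\paragraph{The Model.}
We use the model of \cite{m15}.

\begin{dfn}
Fix rates $\alpha_1,\alpha_2,\ldots\in(0,1)$ and a distribution $p$ on $\{0,1\}$, with the bits named so that $0<p(0)\le p(1)$.
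On input $x_{1:n}$ the model \esp\ predicts $x_{k+1}$ by $p_k$, where $p_0=p$ and
\[
 p_k(y)=\begin{cases}\alpha_kp_{k-1}(y)+1-\alpha_k,&\text{if }y=x_k,\\ \alpha_kp_{k-1}(y),&\text{otherwise.}\end{cases}
\]
Its code length and its redundancy are
\[
 \ell(x_{1:n})=\sum_{k=1}^n\log\frac1{p_{k-1}(x_k)}
 \qquad\text{and}\qquad
 r_\cS(x_{1:n})=\ell(x_{1:n})-\sum_{(a,b]\in\cS}h(x_{a+1:b}).
\]
\end{dfn}

\paragraph{Weights.}
Let $\beta_0=1$ and $\beta_k=\alpha_1\cdots\alpha_k$.
The \emph{weight} of position $k$ is $w_k=(1-\alpha_k)/\beta_k=1/\beta_k-1/\beta_{k-1}$.
Dividing the update rule by $\beta_k$ and telescoping gives
\begin{equation}\label{eq:weights}
 p_k(y)=\beta_k\Big(p(y)+\sum_{i\le k:\,x_i=y}w_i\Big),
 \qquad w_1+\dots+w_k=\frac1{\beta_k}-1.
\end{equation}
Our only hypothesis says that the model does not prefer older bits to newer ones.

\begin{asm}\label{asm}
The weights satisfy $w_1\le w_2\le\cdots$.
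\end{asm}

\noindent
With $t_k=1/(1-\alpha_k)$ we have $w_{k+1}/w_k=t_k/(t_{k+1}-1)$.
So the assumption is equivalent to $t_{k+1}\le t_k+1$ for all $k\ge1$, and also to $\alpha_{k+1}(2-\alpha_k)\le1$ for all $k\ge1$.

\section{Redundancy Analysis}\label{sec:red}

\paragraph{First Main Result.}
By \eqref{eq:weights}, the code lengths of the $n$-bit inputs $00\dots0$ and $00\dots01$ are
\[
 D_n=\sum_{i=0}^{n-1}\log\frac1{1-p(1)\beta_i}
 \qquad\text{and}\qquad
 L_n=\log\frac1{p(1)\beta_{n-1}}+\sum_{i=0}^{n-2}\log\frac1{1-p(1)\beta_i}.
\]
These two numbers control every input.

\begin{thm}\label{thm:one}
Under Assumption~\ref{asm},
\[
 \ell(x_{1:n})\le
 \begin{cases}
  D_n,&\text{if $x_{1:n}$ is deterministic,}\\
  L_n+\log\binom{n-2}{n_1-1},&\text{otherwise.}
 \end{cases}
\]
\end{thm}

\noindent
The deterministic case is that of \cite[Theorem~3.1]{m15}.
For non-deterministic inputs, that theorem claims
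\begin{equation}\label{eq:claim}
 \ell(x_{1:n})-h(x_{1:n})\le L_n-nH(1/n).
\end{equation}
Theorem~\ref{thm:one} gives exactly \eqref{eq:claim} when $n_1\in\{1,n-1\}$.
For the remaining inputs it gives \eqref{eq:claim} up to $\frac12\log n$, and Section~\ref{sec:ex} shows that such a loss is unavoidable.

The proof rests on the following inequality.
The idea comes from the classical shuffle relation for iterated integrals \cite{ree}, which for exponential integrands expands $1/(A_1\cdots A_uB_1\cdots B_v)$ as a sum over $\binom{u+v}u$ lattice paths.
We argue directly instead.

\begin{lem}\label{lem:split}
Let $A_0=B_0=0$, and let $A_1,\dots,A_u$, $B_1,\dots,B_v$ and $C_1,\dots,C_{u+v}$ be positive.
If $A_i+B_j\ge C_{i+j}$ for all $0\le i\le u$ and $0\le j\le v$ with $i+j\ge1$, then
\[
 \binom{u+v}u\,A_1\cdots A_u\,B_1\cdots B_v\ \ge\ C_1\cdots C_{u+v}.
\]
\end{lem}

\begin{proof}
If $u=0$ or $v=0$, compare the factors one by one.
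Otherwise use induction on $u+v$.
Since $A_u+B_v\ge C_{u+v}$, we have $\frac{u+v}uA_u\ge C_{u+v}$ or $\frac{u+v}vB_v\ge C_{u+v}$; by symmetry assume the former.
Multiply it by the inequality for $(u-1,v)$ and use $\frac{u+v}u\binom{u+v-1}{u-1}=\binom{u+v}u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $C_k=p(0)+w_1+\dots+w_k$ for $k\ge0$, so that $\beta_kC_k=1-p(1)\beta_k$.
If the input is deterministic, then \eqref{eq:weights} gives $p_k(x_{k+1})\ge\beta_kC_k$, and hence $\ell(x_{1:n})\le D_n$.

Otherwise put $u=n_0-1$ and $v=n_1-1$.
For $i\ge1$ let $A_i$ be $p(0)$ plus the weights of the first $i$ zeros.
For $j\ge1$ let $B_j$ be $p(1)$ plus the weights of the first $j$ ones.
Apart from the factors $\beta_k$ in \eqref{eq:weights}, the successive zeros receive the probabilities $p(0),A_1,\dots,A_u$ and the successive ones receive $p(1),B_1,\dots,B_v$.
Therefore
\begin{equation}\label{eq:factor}
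 2^{-\ell(x_{1:n})}=\beta_0\cdots\beta_{n-1}\cdot p(0)p(1)\cdot A_1\cdots A_u\,B_1\cdots B_v.
\end{equation}
Set $A_0=B_0=0$.
For $i+j\ge1$ the sum $A_i+B_j$ contains at least one of $p(0),p(1)$ and the weights of $i+j$ distinct positions.
As $p(0)\le p(1)$ and the first weights are the smallest, $A_i+B_j\ge C_{i+j}$.
Now Lemma~\ref{lem:split}, with $u+v=n-2$, yields
\[
 \binom{n-2}{n_1-1}2^{-\ell(x_{1:n})}\ \ge\ p(1)\beta_{n-1}\prod_{k=0}^{n-2}\beta_kC_k\ =\ 2^{-L_n}.\qedhere
\]
\end{proof}

\noindent
The last inequality holds for completely arbitrary rates if $C_k$ is redefined as $p(0)$ plus the $k$ smallest of $w_1,\dots,w_{n-1}$.
Assumption~\ref{asm} serves only to identify its right-hand side with $2^{-L_n}$.

\paragraph{Second Main Result.}
The binomial coefficient is paid for by the empirical entropy.
This gives precisely the inequality of \cite[Theorem~3.3]{m15}; the passage from one segment to several is the one used there.

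\begin{thm}\label{thm:pws}
Under Assumption~\ref{asm}, every input satisfies
\begin{equation}\label{eq:pws}
 r_\cS(x_{1:n})\le s\log\frac1{p(0)\beta_{n-1}}+\sum_{(a,b]\in\cS}\ \sum_{a<i<b}\log\frac1{1-\beta_i/\beta_a}.
\end{equation}
\end{thm}

\begin{proof}
\emph{One segment.}
Let $R$ be the right-hand side of \eqref{eq:pws} for $\cS=\{(0,n]\}$.
The terms with $i=0$ in $D_n$ and $L_n$ equal $\log\frac1{p(0)}$, and $\frac12\le p(1)\le1$.
Hence $D_n\le R$ and $L_n\le R+1$.
For a non-deterministic input and $\theta=n_1/n$,
\[
 \binom{n-2}{n_1-1}2^{-h(x_{1:n})}
 =\theta(1-\theta)\cdot\binom{n-2}{n_1-1}\theta^{n_1-1}(1-\theta)^{n_0-1}\le\frac14,
\]
because the last factor is a binomial probability.
So Theorem~\ref{thm:one} gives $\ell(x_{1:n})-h(x_{1:n})\le R$ in both cases.

\emph{Several segments.}
On $(a,b]$ the model is \esp\ with initial distribution $p_a$ and rates $\alpha_{a+1},\alpha_{a+2},\dots$.
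Its rate products are $\beta_{a+i}/\beta_a$, and its weights $\beta_aw_{a+i}$ are non-decreasing.
By \eqref{eq:weights}, both initial probabilities are at least $p(0)\beta_a$.
Renaming the bits if necessary, the first part bounds the redundancy on $(a,b]$ by
\[
 \log\frac1{p(0)\beta_{b-1}}+\sum_{a<i<b}\log\frac1{1-\beta_i/\beta_a}.
\]
Sum over the segments and use $\beta_{b-1}\ge\beta_{n-1}$.
\end{proof}

\section{Choice of Smoothing Rate Sequence}\label{sec:rates}

We now obtain Corollaries 4.2, 4.3 and 4.5 of \cite{m15}.
The estimates follow that paper, except that we also have to check Assumption~\ref{asm}.

\paragraph{Fixed Smoothing Rate.}
All three results use the standard estimate for the generating function of integer partitions, in the following form.

\begin{lem}\label{lem:rate}
If Assumption~\ref{asm} holds, $0<\lambda<1$ and $\alpha_k\le\lambda$ for all $k<n$, then
\[
 r_\cS(x_{1:n})\le s\left[\log\frac1{p(0)\beta_{n-1}}+\frac{(\pi\log e)^2}{6\log\frac1\lambda}\right].
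\]
\end{lem}

\begin{proof}
In \eqref{eq:pws} we have $\beta_i/\beta_a\le\lambda^{i-a}$.
With $\gamma=\ln\frac1\lambda$,
\[
 \sum_{i\ge1}\ln\frac1{1-\lambda^i}=\sum_{i,j\ge1}\frac{\lambda^{ij}}j=\sum_{j\ge1}\frac1{j(e^{j\gamma}-1)}\le\sum_{j\ge1}\frac1{j^2\gamma}=\frac{\pi^2}{6\gamma}.
\]
Multiply by $\log e$ to convert to bits.
\end{proof}

\begin{cor}\label{cor:fixed}
If all rates equal $\alpha\in(0,1)$, then
\[
 r_\cS(x_{1:n})\le s\left[\log\frac1{p(0)}+\frac{(\pi\log e)^2}{6\log\frac1\alpha}+(n-1)\log\frac1\alpha\right].
\]
\end{cor}

\begin{proof}
The $t_k$ are constant, so Lemma~\ref{lem:rate} applies with $\lambda=\alpha$ and $\beta_{n-1}=\alpha^{n-1}$.
\end{proof}

\noindent
For $n\ge2$ and $\alpha=e^{-\pi/\sqrt{6(n-1)}}$ the bound is less than $s\big[3.701\sqrt n+\log\frac1{p(0)}\big]$.

\paragraph{Varying Smoothing Rate.}
The next choice does not require $n$ to be known.

\begin{cor}
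If $\alpha_k=e^{-\gamma_k}$ with $\gamma_k=\pi/\sqrt{12(k+1)}$, then
\[
 r_\cS(x_{1:n})\le s\left[\log\frac1{p(0)}+\frac{2\pi\log e}{\sqrt3}\sqrt n\right].
\]
\end{cor}

\begin{proof}
For $k\ge1$ we have $12(k+2)\le9(k+1)^2$, so $\gamma_{k+1}\ge\frac1{k+1}$ and
$\gamma_k/\gamma_{k+1}=(1+\frac1{k+1})^{1/2}\le1+\gamma_{k+1}/2$.
It follows that
\[
 1/\alpha_{k+1}+\alpha_k\ge\big(1+\gamma_{k+1}+\gamma_{k+1}^2/2\big)+(1-\gamma_k)\ge2,
\]
which is Assumption~\ref{asm}.
Apply Lemma~\ref{lem:rate} with $\lambda=e^{-\pi/\sqrt{12n}}$.
Its last term equals $\frac{\pi\log e}{\sqrt3}\sqrt n$.
The same quantity bounds $\log\frac1{\beta_{n-1}}=\frac{\pi\log e}{\sqrt{12}}\sum_{k=2}^nk^{-1/2}$.
\end{proof}

\paragraph{Count Smoothing.}
Here one keeps a positive count for each bit, multiplies both counts by $\lambda\in(0,1)$ in each step, and adds $1$ to the count of the observed bit.
The total count obeys $t_k=\lambda t_{k-1}+1$.
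The normalized counts are the predictions of \esp\ with $\alpha_k=1-1/t_k=\lambda t_{k-1}/t_k$, so $t_k$ has the same meaning as before.

\begin{cor}
For count smoothing with $t_0=1+\lambda+\dots+\lambda^{m-1}$, where $m\ge1$,
\[
 r_\cS(x_{1:n})\le s\left[\log\frac n{p(0)}+\frac{(\pi\log e)^2}{6\log\frac1\lambda}+(n-1)\log\frac1\lambda\right].
\]
\end{cor}

\begin{proof}
Assumption~\ref{asm} holds since $t_{k+1}\le t_k+1$.
The totals $t_k=1+\lambda+\dots+\lambda^{m+k-1}$ increase, so $\alpha_k\le\lambda$.
Moreover $t_{n-1}\le t_0+n-1\le nt_0$, so $\beta_{n-1}=\lambda^{n-1}t_0/t_{n-1}\ge\lambda^{n-1}/n$.
Apply Lemma~\ref{lem:rate}.
\end{proof}

\noindent
Tuning $\lambda$ like $\alpha$ in Corollary~\ref{cor:fixed} again gives $O(s\sqrt n)$.

\section{Counterexamples and Tightness}\label{sec:ex}

Nothing above depends on this section, which explains why our statements differ from those of \cite{m15}.
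The gap there lies in the inductive step for the first theorem.
It assumes, as if without loss of generality, that $x_1$ is a least likely bit both before and after the first update.
For uniform $p$ this never happens.

\paragraph{Monotone Weights Are Necessary for \eqref{eq:claim}.}
Let $p$ be uniform, $\alpha_1=0.6$ and $\alpha_2=0.9$.
The input $001$ has probability $2^{-L_3}=0.5\cdot0.7\cdot0.27$.
The input $100$ has the same empirical entropy and the smaller probability $0.5\cdot0.3\cdot0.37$.
So \eqref{eq:claim} fails, although the rates exceed $\frac12$.

More generally, take any model and any $n\ge3$, and compare the $n$-bit inputs $0\dots0001$ and $0\dots0100$.
Their factorizations \eqref{eq:factor} differ only in $A_{n-2}$, which is $C_{n-3}+w_{n-2}$ for the first and $C_{n-3}+w_{n-1}$ for the second.
Thus \eqref{eq:claim} forces $w_{n-2}\le w_{n-1}$, and its validity for all $n$ implies Assumption~\ref{asm}.

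\paragraph{Rates Above $\frac12$ Do Not Suffice for \eqref{eq:pws}.}
Let $p$ be uniform, $\alpha_1=\frac35$ and $\alpha_2=\alpha_3=\dots=\alpha$.
Take $s=1$ and the input $011\dots1$ of length $20$.
As $\alpha\to1$, the code length tends to $1+19\log\frac{10}3$, and the right-hand side of \eqref{eq:pws} tends to $1+\log\frac53+19\log\frac52$.
The difference exceeds $7.1$, whereas $h(x_{1:20})=20H(\frac1{20})<5.8$.
Hence \cite[Theorem~3.3]{m15} fails for $\alpha$ close to $1$.

\paragraph{The Loss of $\frac12\log n$.}
We use the Stirling bounds \cite[Chapter~10, Lemma~7]{ms}: for $0<n_1<n$ and $\theta=n_1/n$,
\begin{equation}\label{eq:stirling}
 \frac1{\sqrt{8n\theta(1-\theta)}}\le\binom n{n_1}2^{-nH(\theta)}\le\frac1{\sqrt{2\pi n\theta(1-\theta)}}.
\end{equation}
Since $\binom{n-2}{n_1-1}=\frac n{n-1}\theta(1-\theta)\binom n{n_1}$ and $2^{nH(1/n)}=n(\frac n{n-1})^{n-1}$, the upper bound gives
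\[
 \binom{n-2}{n_1-1}2^{nH(1/n)-nH(\theta)}\le\Big(\frac n{n-1}\Big)^n\sqrt{\frac{n\theta(1-\theta)}{2\pi}}\le4\sqrt{\frac n{8\pi}}<\sqrt n.
\]
By Theorem~\ref{thm:one}, therefore, \eqref{eq:claim} holds under Assumption~\ref{asm} once $\frac12\log n$ is added to its right-hand side.

No smaller coefficient works for all such models.
Fix an integer $K\ge0$, let $p$ be uniform and put $t_k=\max\{3,k-K\}$.
Then Assumption~\ref{asm} holds, and all rates are at least $\frac23$.
For $i\ge K+3$ we have $p(1)\beta_i=\varepsilon/(i-K)$ with $\varepsilon=(\frac23)^{K+2}$.
Consequently, as $n\to\infty$,
\[
 L_n-nH(1/n)=\varepsilon\log n+O(1).
\]
On the other hand, Shtarkov's argument \cite{shtarkov} applies.
Over the non-deterministic inputs, the numbers $2^{-\ell}$ sum to at most $1$, while by \eqref{eq:stirling} the numbers $2^{-h}$ sum to at least $(n-1)/\sqrt{2n}$.
So one of these inputs has $\ell-h\ge\frac12\log n-O(1)$.
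It violates \eqref{eq:claim} by at least $(\frac12-\varepsilon)\log n-O(1)$, and $\varepsilon\to0$ as $K\to\infty$.

\section{Conclusion}

The $O(s\sqrt n)$ guarantees for exponential smoothing follow from the factorization \eqref{eq:factor} and Lemma~\ref{lem:split}.
They hold with the constants stated in \cite{m15}, and the property of the rates that they use is that newer bits weigh at least as much as older ones.

The exact description of the worst input in \cite{m15} is false in general, even for monotone weights.
We have not decided whether \eqref{eq:claim} holds without the additional $\frac12\log n$ for the three particular rate sequences of Section~\ref{sec:rates}.
None of the PWS bounds depends on the answer.

\end{document}
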